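# What Lunch Costs: Strongly Polynomial Big-Ms for Real Data and the Shortest Vector Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinert, Labbé, Plein, and Schmidt showed that natural criteria for a big-$M$ in linear bilevel optimization are hard to verify. They concluded that computing a correct big-$M$ is out of reach as well. Buchheim refuted this conclusion in the bit model with a bound that uses the denominators of the data. We ask whether some correct big-$M$, however large, can be computed from the values of the data alone. The algorithm should be strongly polynomial on a real RAM: it uses polynomially many arithmetic operations and comparisons, keeps all numbers of polynomial size, and cannot read denominators.

We prove that any such algorithm yields a randomized polynomial-time algorithm that approximates the shortest vector of every lattice within a polynomial factor, which is conjectured to be impossible. This holds even if every lower-level constraint contains at most two lower-level variables. For this class we also prove the converse, so the two tasks are equivalent when randomization is allowed. For the same class and model, the equivalence extends to computing any bound on the dual vertices, on the Hoffman constant, or on the reciprocals of the nonzero subdeterminants. If numbers of arbitrary size are allowed, polynomially many operations suffice for this class unconditionally.

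*Key words and phrases.* Bilevel optimization, Big-$M$, Strongly polynomial algorithms, Hoffman constant, Shortest vector problem.

## 1. Introduction

Bilevel problems model a leader who must anticipate the optimal reaction of a follower [10]. They are strongly NP-hard even if both levels are linear [15]. We study this linear case,

$$\min_{x,y}\ c^\top x+d^\top y\quad\text{s.t.}\quad Ax+By\ge a,\quad y\in\arg\min_{\bar y}\{f^\top\bar y: Cx+D\bar y\ge b\},\tag{1}$$

with real data and $D\in\mathbb R^{\ell\times m}$. Writing out the follower's Karush–Kuhn–Tucker conditions gives

$$\min_{x,y,\lambda}\ c^\top x+d^\top y\quad\text{s.t.}\quad Ax+By\ge a,\quad D^\top\lambda=f,\quad 0\le Cx+Dy-b\perp\lambda\ge0.\tag{2}$$

The standard mixed-integer formulation [12] enforces complementarity by

$$\lambda_i\le Mz_i,\qquad (Cx+Dy-b)_i\le M_p(1-z_i),\qquad z_i\in\{0,1\}.\tag{3}$$

Our subject is the dual constant $M$. It is *bilevel-correct* if every optimal solution of (1) extends to a feasible point of (2) with $\|\lambda\|_\infty\le M$. Our lower bound needs much less. If (1) has a positive optimal value and $\alpha\ge1$, we call $M$ *$\alpha$-correct* if some feasible point of (2) with $\|\lambda\|_\infty\le M$ has an objective value of at most $\alpha$ times the optimum.

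Tuning $M$ by trial and error can fail [26]. Kleinert, Labbé, Plein, and Schmidt [20] proved that two sufficient criteria for correctness are hard to verify, and inferred that a correct $M$ cannot be computed efficiently. Buchheim [5] observed that this does not follow, because an algorithm is free to overestimate. He obtained a correct $M$ in polynomial time by clearing denominators and applying Cramer's rule.

That bound depends on how the data are written. It is undefined for real data, and it grows without limit when a fixed instance is specified to more and more digits. Thus the question behind [20] remained open: can a correct $M$ be computed efficiently from the values of the data? We formalize it as follows.

**Definition 1.** A *real-RAM algorithm* receives a list of numbers. In one step it applies $+$, $-$, $\times$, or $/$ to inputs, earlier results, or the constants $0$ and $1$, tests the sign of such a number, or performs an ordinary bit operation. Numbers affect the control flow only through sign tests, and there is no division by zero. The algorithm is *strongly polynomial* if

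- the number of steps is polynomial in the number of input entries, and
- on rational input, the size of every computed number is polynomial in the size of the input.

Here, size means encoding length in lowest terms. A *randomized* algorithm may also toss coins. It must respect both bounds for all tosses and be correct with probability at least $2/3$.

Throughout, "strongly polynomial" has this meaning. An input number is a single operand, and there is no floor operation, although numbers of at most exponential magnitude can be rounded by bisection. This convention is essential. If numerators and denominators are separate operands, or if the data are promised to be integral, Buchheim's formula takes polynomially many operations and our lower bound does not apply.

The answer turns out to depend on a problem from the geometry of numbers.

**Approximate shortest vector ($\mathrm{SVP}_\gamma$).**
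*Input:* A basis of a lattice $\Lambda\subseteq\mathbb Q^n$ of rank $n$.
*Task:* Find a nonzero vector of $\Lambda$ whose Euclidean length is at most $\gamma(n)$ times the minimum.

A basic conjecture of lattice-based cryptography states that no polynomial-time algorithm achieves a polynomial factor $\gamma$ [25].

We make two contributions. In Sections 2 and 3 we show that a strongly polynomial algorithm for any correct big-$M$ would solve $\mathrm{SVP}_\gamma$ for a polynomial $\gamma$ in randomized polynomial time. The hard instances are bounded and have no coupling constraints. Their matrix $D$ is a *2VPI matrix* (two variables per inequality), i.e., it has at most two nonzero entries per row. Linear programs with such matrices can themselves be solved in strongly polynomial time [8, 9]. In Section 4 we prove the converse for all 2VPI matrices. The resulting equivalence is Theorem 3.

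Earlier hardness results concern the verification of a bound [20] or its quality. An example is Tunçel's theorem [27] that the condition number $\bar\chi$ is NP-hard to approximate within exponential factors; see also [7]. Such results say nothing about algorithms that may overestimate by an arbitrary amount. A missing big-$M$ is also a known obstacle in the initialization of interior point methods of Vavasis–Ye type [28], and Dadush et al. [9] develop a scheme that avoids a priori numerical estimates. We know of no earlier proof, conditional or not, that such estimates cannot be computed in strongly polynomial time. Hoberg et al. [17] relate lattice problems to a different task, additive number balancing in the bit model. Further sources of ideas are named where we use them.

## 2. Bilevel Problems with Hidden Large Multipliers

For $g\in\mathbb R^N_{>0}$ and $S\subseteq\{1,\dots,N\}$, let $g(S):=\prod_{i\in S}g_i$. We call $g$ *flat* if $|g(S)-1|\le1/16$ for all $S$. For flat $g$, define the bilevel problem $\mathrm{BP}(g)$ as follows. The leader chooses $x\in[0,1]^N$ and minimizes $y_0+w_N-w_0$. The follower maximizes $\sum_{i=0}^N(y_i+w_i)$ subject to

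$$\begin{aligned}
&y_i\le g_iy_{i-1}+1-x_i, && y_i\le y_{i-1}+x_i, && i=1,\dots,N,\\
&w_i\le g_iw_{i-1}+1-x_i, && w_i\le w_{i-1}+x_i, && i=1,\dots,N,\\
&y_0\le y_N,\quad y_0\le1,\quad w_0\le-1, && y_i,w_i\ge-2, && i=0,\dots,N.
\end{aligned}$$

The lower-level matrix is a 2VPI matrix. Intuitively, the leader selects a cycle with gain $g(S)$ just below $1$, and such a cycle forces a large multiplier.

**Lemma 1.** *Let $g$ be flat.*

(a) *The constraints of both levels define a polytope, the follower has a unique optimal solution for every $x\in[0,1]^N$, and $\mathrm{BP}(g)$ has an optimal solution.*

(b) *If $g(S)<1$, the optimal value is at most $1-g(S)$.*

(c) *Every feasible point of (2) has an objective value $v>0$. If $v\le1/16$, then $\|\lambda\|_\infty\ge1/v$.*

*Proof.* Fix $x$. Define the increasing functions $F_i(s):=\min\{g_is+1-x_i,\ s+x_i\}$ and $F:=F_N\circ\dots\circ F_1$. With $\chi^S$ the incidence vector of $S$, we have

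$$F(s)=\min_S\{g(S)s+\sigma_S\},\qquad \sigma_S:=\sum_{i=1}^N g(S\cap\{i+1,\dots,N\})\,|x_i-\chi^S_i|\ \ge\ \tfrac{15}{16}\|x-\chi^S\|_1 .$$

Since $F(0)\ge0$, the number $s^*:=\max\{s\le1:s\le F(s)\}$ lies in $[0,1]$. The point given by $y_0=s^*$, $w_0=-1$, $y_i=F_i(y_{i-1})$, and $w_i=F_i(w_{i-1})$ is feasible for the follower. By monotonicity it dominates every feasible point componentwise, so it is the unique optimal solution. All variables are bounded, and the bilevel-feasible set is a finite union of faces of the resulting polytope. This gives (a). The leader's objective value at $x$ is $v=s^*+F(-1)+1$.

For (b), take $x=\chi^S$. Then $F(s)\le g(S)s$ for all $s$. Hence $s^*=0$ and $v\le1-g(S)$.

For (c), we may assume $v\le1/16$. Let $S$ attain the minimum in $F(-1)$, so that

$$v=s^*+\sigma_S+1-g(S).$$

It follows that $s^*+\sigma_S\le1/8$. For $S'\ne S$ we have $\sigma_S+\sigma_{S'}\ge15/16$, and therefore

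$$g(S')s+\sigma_{S'}>s\qquad\text{for all }s\in[0,1].\tag{4}$$

Since $s^*<1$, we have $F(1)<1$. By (4), this forces $g(S)<1$. Thus $v\ge1-g(S)>0$.

Now relax $y_0\le y_N$ to $y_0\le y_N+\varepsilon$. For small $\varepsilon>0$, the number $s:=s^*+\varepsilon/(1-g(S))$ is at most $1$. It satisfies $s\le F(s)+\varepsilon$, by (4) and because $(1-g(S))s^*\le\sigma_S$. So the follower's optimal value increases by at least $\varepsilon/(1-g(S))$. By weak duality, the increase is at most $\varepsilon$ times the multiplier of the relaxed constraint. This multiplier is thus at least $1/(1-g(S))\ge1/v$. ∎

## 3. Hardness of Computing Any Correct Big-M

In this section we work under the following hypothesis. It holds in particular if bilevel-correct constants can be computed in strongly polynomial time.

**Assumption 1.** *There are a function $\alpha:\mathbb N\to[1,\infty)$ and a randomized strongly polynomial algorithm that returns an $\alpha(N)$-correct big-$M$ for $\mathrm{BP}(g)$ for every flat $g\in\mathbb Q^N$.*

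The output of this algorithm may be arbitrarily large, so we extract information from its computation instead. We run it on an input that hides a multiplicative relation. To be correct on nearby inputs, it must notice the relation in some sign test. The size bound forces the tested function to have low degree, and its monomials then reveal a short integer vector. This solves the following intermediate problem.

**Short kernel vector (SKV).**
*Input:* An integer matrix $H$ and a unary integer $R$ such that $Hz=0$ for some integer vector $z$ with $0<\|z\|_\infty\le R$.
*Task:* Find an integer vector $z'\ne0$ with $Hz'=0$ and $\|z'\|_\infty\le(R+\operatorname{size}(H))^{c_1}$, where $c_1$ is a fixed constant.

**Observation 1.** *To solve SKV for some constant $c_1$, it suffices to do so for matrices with entries in $\{-2,\dots,2\}$.*

*Proof.* Write $H=\sum_{l=0}^{\beta-1}2^lH_l$, where the $H_l$ have entries in $\{0,\pm1\}$. Consider the system $H_lz+u_l-2u_{l+1}=0$ for $0\le l<\beta$, with $u_0=u_\beta=0$. It implies $Hz=0$, and $z$ determines all $u_l$. Conversely, if $z$ is integral and $Hz=0$, the system is solved by

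$$u_l=\sum_{j<l}2^{j-l}H_jz=-\sum_{j\ge l}2^{j-l}H_jz.$$

These vectors are integral and satisfy $\|u_l\|_\infty\le\|z\|_1$. ∎

So let $E\in\{-2,\dots,2\}^{r\times p}$ and $R$ form an SKV instance. Up to Proposition 1, "polynomial" means bounded by a fixed polynomial in $r+p+R$. We write $\zeta^z:=\prod_i\zeta_i^{z_i}$.

Put $N:=2pR$ and $\Xi:=\{\zeta\in\mathbb Q^p:|\zeta_i-1|\le1/(40N)\text{ for all }i\}$. For $\zeta\in\Xi$, let $g$ consist of $R$ copies of each $\zeta_i$ and $R$ copies of each $1/\zeta_i$. The products $g(S)$ are exactly the numbers $\zeta^z$ with $z\in\mathbb Z^p$ and $\|z\|_\infty\le R$. The vector $g$ is flat because $\sum_i|\ln g_i|\le1/20$.

Let $\mathcal B$ be the algorithm that builds $\mathrm{BP}(g)$ from $\zeta$ and then runs the algorithm of Assumption 1. Let $T\ge N$ be a polynomial bound on its number of steps, and let $\omega$ denote its coin tosses.

With $Z:=24r6^T$, we draw $t_1,\dots,t_r$ independently and uniformly from $\{1+i/(400rNZ):i=1,\dots,Z\}$. The *sample* $\xi=t^E$ is defined by

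$$\xi_i:=\prod_{j=1}^r t_j^{E_{ji}},\qquad i=1,\dots,p.$$

Then $\xi^z=t^{Ez}$ for all $z\in\mathbb Z^p$, and $|\xi_i-1|\le1/(100N)$. Samples have polynomial size. Hence there is a polynomial bound $L\ge2$ on the size of all numbers that occur in a run of $\mathcal B$ on a sample. We set

$$\rho:=2^{-(2L+2)(T+1)}.$$

Every rational $\zeta$ with $\|\zeta-\xi\|_\infty\le\rho$ lies in $\Xi$.

Repeating the operations of a run with indeterminates $X_1,\dots,X_p$ attaches a rational function $\varphi\in\mathbb Q(X)$ to every computed number. Its numerator and denominator have degree at most $2^T$. We call a sign test in the run on $\xi$ *critical* if the tested function satisfies $\varphi\ne0$ and $\varphi(\xi)=0$.

**Lemma 2.** *Fix $\omega$ and a sample $\xi$. Every function $\varphi$ of the run is defined on the polydisc $\{\zeta\in\mathbb C^p:\|\zeta-\xi\|_\infty\le\rho\}$ and satisfies $|\varphi(\zeta)-\varphi(\xi)|\le2^{-L-1}$ there. For rational $\zeta$ in this polydisc, the runs on $\zeta$ and $\xi$ perform the same operations until they reach the first critical test, and to the end if there is none.*

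*Proof.* The nonzero numbers of the run on $\xi$ have absolute values in $[2^{-L},2^L]$. Suppose that two operands $a,b$ are replaced by $a',b'$ with errors of at most $e\le2^{-L-1}$. A sum, difference, or product then changes by at most $(2^{L+1}+1)e$. A quotient changes by

$$\frac{|(a'-a)-(a/b)(b'-b)|}{|b'|}\le(1+2^L)\,2^{L+1}e.$$

So each step multiplies the error bound by at most $2^{2L+2}$, and the first claim follows by induction. In a test that is not critical, either $\varphi=0$ or $|\varphi(\xi)|\ge2^{-L}$. In both cases the outcome is the same for $\zeta$ and $\xi$. ∎

The next step is an argument of the generic-path type, as used in [6].

**Lemma 3.** *For every sample $\xi$, the run on $\xi$ contains a critical test with probability at least $2/3$ over $\omega$.*

*Proof.* Let $z$ be the promised kernel vector, with the sign chosen so that $z_i>0$ for some $i$. Then $\xi^z=1$. Obtain $\zeta$ from $\xi$ by multiplying $\xi_i$ by $1-\varepsilon$. Here, the rational number $\varepsilon>0$ is so small that $\|\zeta-\xi\|_\infty\le\rho$ and $\alpha(N)R\varepsilon\le2^{-L-4}$. The point $\zeta$ does not depend on $\omega$.

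We have $0<1-\zeta^z\le R\varepsilon$. By Lemma 1, every correct output on $\zeta$ is at least $2^{L+4}$. If the run on $\xi$ with coins $\omega$ has no critical test, then Lemma 2 shows that the output on $\zeta$ with the same coins is at most $2^L+1$, and hence wrong. This has probability at most $1/3$. ∎

We next bound the degree of the first critical test. In Koiran's weak model [22], a degree bound is part of the definition. Here we have to derive it from the size bound. For this we use the determinant method of Bombieri and Pila [4].

**Lemma 4.** *Let $T,K\ge1$ be integers, $h:=T+5$, and $s_j:=j4^{-h}$ for $j=1,\dots,2^h$. Let $\psi=\psi_1/\psi_2$ with coprime $\psi_1,\psi_2\in\mathbb Q[s]$ of degree at most $2^T$. Suppose that $\psi$ has no pole in the closed complex unit disc, that $|\psi|\le2^K$ there, and that every $\psi(s_j)$ has a denominator of at most $2^K$. Then $\psi_1$ and $\psi_2$ have degree less than $4K$.*

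*Proof.* We may assume $4K\le2^T$. Let $\Phi(s)$ be the vector of the $\nu:=32K$ functions $s^i\psi(s)^j$ with $0\le i<4K$ and $0\le j\le7$. Choose any $\nu$ of the points $s_j$, and let $\Theta(u)$ be the determinant with rows $\Phi(us_j)$.

The function $\Theta$ is holomorphic for $|u|\le2^h$ and bounded there by $(\nu2^{7K})^\nu$. Expand every row into its Taylor series. Only terms that use pairwise distinct Taylor coefficients of $\Phi$ survive, so $\Theta$ vanishes at $0$ to order at least $\nu(\nu-1)/2$. The Schwarz lemma gives

$$|\Theta(1)|\le(\nu2^{7K})^\nu\,2^{-h\nu(\nu-1)/2}.$$

Each row $\Phi(s_j)$ has a common denominator of at most $2^{8Kh+7K}$. Thus $\Theta(1)\ne0$ would imply

$$0\le\log_2\nu+14K+8Kh-\tfrac h2(\nu-1)\le19K-\tfrac{15}2Kh<0.$$

So all these determinants vanish, and the $2^h$ vectors $\Phi(s_j)$ lie in a rational hyperplane through the origin. In other words, some nonzero $G\in\mathbb Q[s,y]$ with $\deg_sG<4K$ and $\deg_yG\le7$ vanishes at all points $(s_j,\psi(s_j))$.

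The polynomial $\psi_2^7\,G(s,\psi(s))$ has degree less than $4K+7\cdot2^T<2^h$ and has $2^h$ roots, so it is zero. By Gauss's lemma, $\psi_2y-\psi_1$ divides $G$ in $\mathbb Q[s,y]$. Comparing degrees in $s$ proves the claim. ∎

The evaluation procedure in the following lemma follows Kaltofen and Trager [18].

**Lemma 5.** *There is a polynomial bound $\Delta$ with the following property. Suppose that the run on a sample $\xi$ with coins $\omega$ has a critical test. Write the function of the first one as $\varphi=P/Q$ with coprime $P,Q$ and $Q(\xi)=1$. Then $\deg P,\deg Q\le\Delta$. Given $\xi$, $\omega$, and any $\zeta\in\mathbb Q^p$, one can compute $P(\zeta)$ in randomized polynomial time with exponentially small error probability.*

*Proof.* Call $w\in\mathbb Q^p$ *good* if the univariate polynomials $P(\xi+sw)$ and $Q(\xi+sw)$ are coprime and have degrees $\deg P$ and $\deg Q$.

First regard $w$ as a vector of indeterminates. The substitution $X=\xi+sw$ is an isomorphism from $\mathbb Q[s^{\pm1},X]$ to $\mathbb Q[s^{\pm1},w]$. A common factor of the two polynomials in $\mathbb Q[s,w]$ is therefore a constant times a power of $s$, and $Q(\xi)=1$ excludes the factor $s$. So their resultant with respect to $s$ is nonzero. Multiplying it by the two leading coefficients gives a nonzero $\Omega\in\mathbb Q[w]$ of degree at most $4^{T+1}$. Every $w$ with $\Omega(w)\ne0$ is good.

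In particular, there is a good $w\in\{0,\dots,4^{T+1}\}^p$. Put $w':=\rho4^{-T-1}w$ and $\psi(s):=\varphi(\xi+sw')$. By Lemma 2, $\psi$ has no pole in the unit disc and is bounded there by $2^{L+1}$. The points $\xi+s_jw'$ lie in $\Xi$ and have polynomial size. Again by Lemma 2, the run of $\mathcal B$ on $\xi+s_jw'$ computes the number $\psi(s_j)$. As $\mathcal B$ is strongly polynomial, all these numbers have size at most some polynomial bound $K\ge L+1$. Lemma 4 gives the degree bound with $\Delta:=4K$.

Now let $w$ be any good vector. Run $\mathcal B$ with coins $\omega$ on $\xi+sw$ for $2\Delta+1$ distinct rational values of $s$ with $\|sw\|_\infty\le\rho$. This yields $2\Delta+1$ values of $\varphi(\xi+sw)$, and rational interpolation recovers this function in lowest terms. If we normalize its denominator to be $1$ at $s=0$, the numerator is $P(\xi+sw)$. So we obtain $P(\xi+w)$.

Finally, given $\zeta$, draw an integer vector $e$ uniformly from a sufficiently large box whose side length has polynomially many bits. By the Schwartz–Zippel lemma for $\Omega$, the vectors $\zeta-\xi+je$ for $j=1,\dots,\Delta+1$ are all good, except with exponentially small probability. We compute the values $P(\zeta+je)$ and interpolate to $j=0$. ∎

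We also use the isolation lemma in the form of Klivans and Spielman [21]. If $\emptyset\ne U\subseteq\{-K,\dots,K\}^p$ and $w$ is uniform in $\{1,\dots,W\}^p$, then $w^\top u$ has a unique minimizer on $U$ with probability at least $1-2Kp/W$. Indeed, the minimum is a concave function of $w_i$ with at most $2K$ breakpoints, and away from these all minimizers agree in coordinate $i$.

**Proposition 1.** *Under Assumption 1, SKV can be solved in randomized polynomial time for some constant $c_1$.*

*Proof.* Draw $\omega$ and $t$, and simulate $\mathcal B$ on $\xi=t^E$.

For fixed $\omega$, the decision tree of $\mathcal B$ on $\Xi$ has fewer than $3^T$ tests. Let $P$ be the numerator of one of them. If the Laurent polynomial $P(t^E)$ is nonzero, then by the Schwartz–Zippel lemma it vanishes at the random point $t$ with probability at most $r2^{T+2}/Z$. Summed over all tests, this is at most $1/6$. Together with Lemma 3, this shows that with probability at least $1/2$ the run has a first critical test, and its numerator $P=\sum_{u\in U}p_uX^u$ with support $U\neq\emptyset$ satisfies

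$$\sum_{u\in U}p_u\,t^{Eu}=0\qquad\text{identically in }t.\tag{5}$$

We need not identify this test. We apply the procedure below, with a time limit, to each of the at most $T$ tests of the run and check the results.

By (5), every value of the map $u\mapsto Eu$ on $U$ is attained at least twice. By Lemma 5, $\|u\|_1\le\Delta$ for all $u\in U$. Let $W:=16\Delta(r+p)$, and draw $a\in\{1,\dots,W\}^r$ and $b\in\{1,\dots,W\}^p$ uniformly. With probability at least $3/4$, both of the following hold:

- The minimizers of $a^\top Eu$ on $U$ form a single fiber $U_0$ of the map $u\mapsto Eu$.
- On $U_0$, the function $b^\top u$ has a unique minimizer $u^+$ and a unique maximizer $u^-$.

Since $|U_0|\ge2$, the vector $u^+-u^-$ is nonzero. It lies in the kernel of $E$, and its entries are at most $\Delta$ in absolute value.

It remains to compute $u^\pm$. It is the unique minimizer on $U$ of the weight vector $w:=(W\Delta+1)E^\top a\pm b$. For positive $\kappa\in\mathbb Z^p$, the lowest term of the Laurent polynomial

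$$s\mapsto P(\kappa_1s^{w_1},\dots,\kappa_ps^{w_p})$$

therefore has the coefficient $p_{u^\pm}\kappa^{u^\pm}$. All exponents of $s$ are polynomially bounded, so Lemma 5 lets us find this coefficient by interpolation. Doubling $\kappa_i$ multiplies it by $2^{u_i^\pm}$, which reveals $u_i^\pm$.

The output can be verified, so repetition makes the failure probability exponentially small. ∎

To pass to arbitrary lattices, we use two published results. We write $\lambda_i(\Lambda)$ for the successive minima of a lattice and $\Lambda^*$ for its dual.

- *Transference* [3]. Every lattice of rank $n$ satisfies $\lambda_1(\Lambda)\lambda_n(\Lambda^*)\le n$.
- *Ajtai's reduction* [1, 24], in the form given in [14]. Let $k(n)$, $\beta(n)$, and the prime $q(n)\ge\beta\cdot\omega(\sqrt{n\log n})$ be polynomially bounded. Suppose that, for uniformly random $H\in\mathbb Z_q^{n\times k}$, a randomized polynomial-time algorithm finds with non-negligible probability an integer vector $v$ with $Hv\equiv0\pmod q$ and $0<\|v\|_2\le\beta$. Then, in every lattice $\Lambda$ of rank $n$, one can find $n$ linearly independent vectors of length at most $\beta\cdot\tilde O(\sqrt n)\,\lambda_n(\Lambda)$ in randomized polynomial time.

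We can now prove the lower bound.

**Theorem 1.** *Under Assumption 1, there is a constant $c$ such that $\mathrm{SVP}_{n^c}$ can be solved in randomized polynomial time.*

*Proof.* *Step 1: integer lattices with a short vector.* Let $\Lambda\subseteq\mathbb Z^n$ have rank $n$, and let a unary integer $R\ge\lambda_1(\Lambda)$ be given. We show how to find a nonzero lattice vector of length at most $(nR)^{c_2}$, for a constant $c_2$.

Compute an LLL-reduced basis $b_1,\dots,b_n$ [23] with Gram–Schmidt vectors $b_i^*$. Let $j$ be the largest index with $\|b_j^*\|_2\le R$, and put $V:=(b_1,\dots,b_j)$. Every lattice vector of length at most $R$ lies in $V\mathbb Z^j$, and the columns of $V$ have length at most $2^nR$. Put $q:=\det(V^\top V)$ and $Y:=q(V^\top V)^{-1}V^\top$. Let $Y'$ be the integer matrix $Y$ with its entries reduced modulo $q$ to $[0,q)$. An integer vector $v$ belongs to $V\mathbb Z^j$ if and only if

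$$(VY-qI)v=0,\qquad Y'v-qu=0$$

for some integer vector $u$, and then $\|u\|_\infty\le\|v\|_1$. This system has size polynomial in $n$ and $\log R$. It has a nonzero solution with entries bounded by $nR$, so Proposition 1 applies.

*Step 2: short independent vectors.* Let $k:=n^2$ and $\beta:=n^{3c_2}$, and let $q$ be a prime between $n\beta$ and $2n\beta$. For large $n$ we have $2^k>q^n$. For every $H\in\mathbb Z_q^{n\times k}$, the pigeonhole principle then gives a nonzero vector in $\{0,\pm1\}^k$, of length at most $n$, in the lattice $\{v\in\mathbb Z^k:Hv\equiv0\pmod q\}$. Step 1 finds a nonzero vector of length at most $\beta$ in this lattice. By Ajtai's reduction, we can find $n$ independent vectors of length at most $\gamma'\lambda_n$ in any lattice of rank $n$, where $\gamma'$ is a polynomially bounded integer.

*Step 3: arbitrary lattices.* Given $\Lambda$, apply Step 2 to $\Lambda^*$. Let $\tau$ be a rational number that bounds the largest length of the resulting vectors from above within a factor of $2$. Transference gives $\tau\le2\gamma'n/\lambda_1(\Lambda)$. By rounding coordinates with respect to these vectors, we find $w_i\in\Lambda^*$ with $\|w_i-n^2\tau e_i\|_2\le n\tau/2$ for each unit vector $e_i$. The matrix $W$ with rows $w_i^\top$ satisfies

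$$\tfrac12n^2\tau\|v\|_2\le\|Wv\|_2\le\tfrac32n^2\tau\|v\|_2\qquad\text{for all }v.$$

Thus $W\Lambda\subseteq\mathbb Z^n$ and $1\le\lambda_1(W\Lambda)\le R:=3\gamma'n^3$. Step 1 yields a nonzero $v\in\Lambda$ with $\|Wv\|_2\le(nR)^{c_2}\lambda_1(W\Lambda)$. Hence $\|v\|_2\le3(nR)^{c_2}\lambda_1(\Lambda)$. ∎

## 4. Valid Bounds from Short Lattice Vectors

We now show that, for 2VPI matrices, lattices are the only obstacle. The core is the following problem.

**Product gap (PG).**
*Input:* $g\in\mathbb R^N_{>0}$.
*Task:* Find $\delta\in(0,1]$ such that $|g^z-1|\ge\delta$ for all $z\in\{0,\pm1\}^N$ with $g^z\ne1$.

Let $\theta:=(\ln g_i)_i$. If $\theta$ were available, the task would be additive, which is the setting of Frank and Tardos [13] and of integer relation algorithms [16]. We cannot compute $\theta$, but we can find the sign of $\theta^\top v$ for an integer vector $v$ by comparing $g^v$ with $1$. To respect the size bound, we use only polynomially bounded vectors $v$. Kane, Lovett, and Moran [19] showed that few queries with small coefficients suffice to locate a point among such hyperplanes when the cost of choosing the queries is ignored. We choose them by lattice reduction, combined with rank-one rescaling in the spirit of [11].

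For a positive definite matrix $G$, write $\|v\|_G:=(v^\top Gv)^{1/2}$. A *$\gamma$-oracle* receives such a rational matrix and a rational lattice of rank at most $N$. It returns a nonzero lattice vector that is shortest in $\|\cdot\|_G$ up to the integer factor $\gamma$. A Euclidean SVP algorithm gives such an oracle at the loss of a factor of $2$: take an $LDL^\top$ factorization of the Gram matrix and approximate the square roots of the diagonal entries. The LLL algorithm gives a polynomial-time oracle with $\gamma=2^N$, so we always assume $\gamma\le2^N$. Put $\Gamma:=2N\gamma$.

**Lemma 6.** *Let a rational matrix $G\succeq I$ and a lattice $\Lambda\subseteq\mathbb Z^N$ be given. With a $\gamma$-oracle, one can compute in polynomial time a possibly empty basis $b_1,\dots,b_k$ of a lattice $\Lambda'=\Lambda\cap\operatorname{span}(b_1,\dots,b_k)$ such that*

(a) *the Gram–Schmidt vectors with respect to $G$ satisfy $\|b_i^*\|_G\le\Gamma$, and $\|b_i\|_2\le N\Gamma$;*

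(b) *$\Lambda'$ contains every $v\in\Lambda$ with $\|v\|_G\le2N$.*

*Proof.* Given $b_1,\dots,b_i$, project $\Lambda$ onto their $G$-orthogonal complement, and stop if the result is $\{0\}$. Otherwise, call the oracle on the projected lattice and divide its answer by an integer to make it primitive.

If the length of this vector exceeds $\Gamma$, stop. The projected lattice then has no nonzero vector of length at most $2N$, which gives (b). If not, lift the vector to $b_{i+1}\in\Lambda$, size-reduce it against $b_1,\dots,b_i$, and continue. Primitivity ensures that $b_1,\dots,b_{i+1}$ generate all points of $\Lambda$ in their span. Size reduction gives $\|b_{i+1}\|_2\le\|b_{i+1}\|_G\le N\Gamma$, so all sizes remain polynomial. ∎

**Theorem 2.** *PG can be solved on a real RAM with $\operatorname{poly}(N)$ steps and $\operatorname{poly}(N)$ calls to a $\gamma$-oracle on inputs of size $\operatorname{poly}(N)$. For rational $g$, all computed numbers have size at most $\gamma\cdot\operatorname{poly}(N)\cdot\operatorname{size}(g)$.*

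*Proof.* Put $J:=50N^3$, $\eta:=1/(4NJ)$, and $K:=2N^2\Gamma/\eta$. Start with $\Lambda=\mathbb Z^N$ and $G=I$, and repeat the following steps.

1. Replace $\Lambda$ by the lattice $\Lambda'$ of Lemma 6, with basis $b_1,\dots,b_k$. If $\theta^\top b_i=0$ for all $i$, stop.
2. Scale the $b_i^*$ by powers of two to vectors $p_i$ with $1\le\|p_i\|_G\le2$. By nearest-plane rounding [2], find $v_i\in\Lambda$ with $\|v_i-Kp_i\|_G\le N\Gamma$.
3. Find $v\in\{\pm v_1,\dots,\pm v_k\}$ that maximizes $a:=\theta^\top v$, and record $g^v$. Find $\alpha_i\in\eta\mathbb Z\cap[-1,1]$ with $|\alpha_i-\theta^\top v_i/a|\le\eta$.
4. Round $\psi_0:=\sum_i\alpha_iGp_i/\|p_i\|_G^2$ to a nearest point $\psi\in(\eta/N)\mathbb Z^N$. Replace $G$ by $G+\psi\psi^\top$.

The number $a$ is never computed. Step 3 only needs the signs of $\theta^\top u$ for $u=v_i\pm v_j$ and for $u=v_i/\eta-jv$ with integers $|j|\le1/\eta$.

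*Accuracy.* Consider one iteration, with $G$ taken before the update. Let $\tau>0$ be the maximum of $\theta^\top u$ over $u\in\operatorname{span}\Lambda$ with $\|u\|_G\le1$. Every $u=\sum_ic_ip_i$ satisfies $\sum_i|c_i|\le N\|u\|_G$. So $|\theta^\top p_i|\ge\tau/N$ for some $i$, and

$$a\ge\tau(K/N-N\Gamma)\ge\tau N\Gamma/\eta>0.$$

It follows for all $i$ that $|K\theta^\top p_i-\theta^\top v_i|\le\tau N\Gamma\le\eta a$, and hence $|\alpha_i-(K/a)\theta^\top p_i|\le2\eta$. Since $\psi_0^\top p_i=\alpha_i$, $\|\psi-\psi_0\|_2\le\eta$, and $G\succeq I$, we obtain

$$\bigl|\psi^\top u-(K/a)\,\theta^\top u\bigr|\le3N\eta\|u\|_G\qquad\text{for all }u\in\operatorname{span}\Lambda.\tag{6}$$

*Termination.* If $v=\pm v_i$, then $|\psi^\top p_i|\ge1-3\eta\ge\|p_i\|_G/4$. So Step 4 multiplies the Gram determinant of $\Lambda$ with respect to $G$ by

$$1+\max_{0\neq u\in\operatorname{span}\Lambda}\frac{(\psi^\top u)^2}{\|u\|_G^2}\ge\frac{17}{16}.$$

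After Step 1, this determinant lies in $[1,\Gamma^{2N}]$. Step 1 changes $\Lambda$ only if it lowers the rank. Hence each rank accounts for at most $1+23N\log_2\Gamma\le50N^2$ complete iterations, and there are at most $J$ in total.

*Correctness.* Let $z\in\{0,\pm1\}^N$ with $\theta^\top z\ne0$. Suppose that $|\theta^\top z|\le\eta a/K$ in every iteration. As long as $z\in\Lambda$, inequality (6) and $\|z\|_G\ge1$ give

$$|\psi^\top z|\le4N\eta\|z\|_G=\|z\|_G/J.$$

Thus $\|z\|_G^2$ stays below $N(1+J^{-2})^J\le4N$. By Lemma 6(b), the vector $z$ never leaves $\Lambda$. This is a contradiction, because $\theta$ vanishes on the final lattice.

If nothing has been recorded, there is therefore no such $z$, and we return $1$. Otherwise, let $g_*>1$ be the smallest recorded number. We have shown that

$$|\theta^\top z|>(\eta/K)\ln g_*\ge(\eta/K)(1-1/g_*).$$

Since $|e^s-1|\ge\min\{|s|,1\}/2$ for real $s$, we may return $\delta:=\eta(1-1/g_*)/(2K)$.

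*Sizes.* The entries of $G$ lie in $(\eta/N)^2\mathbb Z$. As $|\psi^\top u|\le(N+1)\|u\|_G$ for all $u\in\mathbb R^N$, the norm of $G$ grows by a factor of at most $1+(N+1)^2$ per iteration. So all lattice computations are bit operations on data of size $\operatorname{poly}(N)$. Apart from the final formula, the input enters only through monomials $g^u$ with $\|u\|_1\le\gamma\cdot\operatorname{poly}(N)$ and their comparison. By repeated squaring, each of them takes $\operatorname{poly}(N)$ operations and respects the claimed size bound. ∎

The bounds on steps and sizes in this proof hold whenever the oracle returns nonzero lattice vectors. Its accuracy matters only for correctness.

**Lemma 7.** *Let $D\neq0$ be a 2VPI matrix with $m$ columns. Let $g$ list the absolute values of its nonzero entries, let $\delta$ solve PG for $g$, and put $\mu:=\min\{1,g_1,\dots,g_N\}$. Then every nonzero subdeterminant of $D$ has absolute value at least $(\mu\delta)^m$.*

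*Proof.* We prove the bound $(\mu\delta)^j$ for nonsingular $j\times j$ submatrices by induction. If some row or column has exactly one nonzero entry, expand along it. Otherwise, counting shows that all rows and columns have exactly two. The bipartite graph of the nonzero entries is then a disjoint union of cycles, and the determinant factors accordingly.

A cycle on $i$ rows has two perfect matchings $S$ and $S'$. Its factor has absolute value $|g(S)\pm g(S')|=g(S')\,|g^z\pm1|$ with $z=\chi^S-\chi^{S'}$. Being nonzero, this is at least $\mu^i\delta$. ∎

The *Hoffman constant* $\mathcal H(D)$ is the smallest number such that the Euclidean distance from any $y$ to any nonempty polyhedron $\{\bar y:D\bar y\ge b'\}$ is at most $\mathcal H(D)\|(b'-Dy)^+\|_2$. We can now state the main result.

**Theorem 3.** *The following statements are equivalent. In (b)–(f), "computable" means computable by a randomized strongly polynomial algorithm in the sense of Definition 1.*

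(a) *For some constant $c$, $\mathrm{SVP}_{n^c}$ can be solved in randomized polynomial time.*

(b) *For 2VPI matrices $D$, a positive lower bound on the absolute values of the nonzero subdeterminants is computable.*

(c) *For 2VPI matrices $D$ and arbitrary $f$, an upper bound on the coordinates of the vertices of $\{\lambda\ge0:D^\top\lambda=f\}$ is computable.*

(d) *For 2VPI matrices $D$, an upper bound on $\mathcal H(D)$ is computable.*

(e) *For problems (1) with a 2VPI matrix $D$, a bilevel-correct big-$M$ is computable.*

(f) *For some function $\alpha\ge1$, an $\alpha(N)$-correct big-$M$ for the problems $\mathrm{BP}(g)$ with flat $g\in\mathbb Q^N$ is computable.*

*Proof.* (a) ⇒ (b). Implement the oracle by running the SVP algorithm polynomially often, running LLL once, and keeping the shortest nonzero lattice vector found. With probability at least $2/3$, all answers are accurate within a polynomial factor $\gamma$. Now apply Theorem 2 and Lemma 7.

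(b) ⇒ (c), (d). Let $\delta'$ be the bound from (b). By Cramer's rule, the inverse of every nonsingular square submatrix of $D$ has entries of absolute value at most

$$\kappa:=m!\,\max\{1,\max_{i,j}|D_{ij}|\}^m/\delta'.$$

Hence $\|\lambda\|_2\le m\kappa\|D^\top\lambda\|_2$ for every $\lambda$ that is supported on linearly independent rows. This gives (c) with the bound $m\kappa\|f\|_1$.

For (d), let $y^*$ be the projection of $y$ onto $\{\bar y:D\bar y\ge b'\}$. Then $y^*-y=D^\top\lambda$ for some $\lambda\ge0$ supported on linearly independent rows that are active at $y^*$. Therefore

$$\|y^*-y\|_2^2=\lambda^\top(b'-Dy)\le m\kappa\,\|y^*-y\|_2\,\|(b'-Dy)^+\|_2,$$

and $\mathcal H(D)\le m\kappa$.

(c) ⇒ (e). If the follower has an optimal solution, its dual has an optimal vertex.

(d) ⇒ (e). Let $M\ge\mathcal H(D)\|f\|_1$. Fix $x$ for which the follower has a finite optimal value $v$, and put $b':=b-Cx$. Then $f^\top y+M\|(b'-Dy)^+\|_2\ge v$ for all $y$. By the minimax theorem, some $\lambda\ge0$ with $\|\lambda\|_2\le M$ satisfies $f^\top y+\lambda^\top(b'-Dy)\ge v$ for all $y$. This $\lambda$ is dual optimal, so $M$ is bilevel-correct.

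(e) ⇒ (f) follows from Lemma 1 with $\alpha=1$, and (f) ⇒ (a) is Theorem 1. ∎

**Corollary 1.** *For problems (1) with a 2VPI matrix $D$, a bilevel-correct big-$M$ can be computed by a deterministic real-RAM algorithm with polynomially many steps. Unless statement (a) of Theorem 3 holds, no such algorithm also keeps all numbers of polynomial size.*

*Proof.* Use Theorem 2 with the LLL algorithm as the oracle, followed by Lemma 7 and the bound $m\kappa\|f\|_1$ above. The second claim is the implication (e) ⇒ (a). ∎

## 5. Conclusion

Under the standard conjecture that shortest lattice vectors cannot be approximated within a polynomial factor in randomized polynomial time, the warning of [20] is justified for strongly polynomial real-RAM algorithms. They cannot compute a correct big-$M$, however much they are allowed to overestimate. For followers with two variables per inequality, this impossibility is equivalent to the conjecture. For that class, the task is then polynomial in the bit model by [5] and polynomial in the number of arithmetic operations by Corollary 1, but not strongly polynomial.

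Our lower bound rests on the lattice conjecture and not on $\mathrm P\ne\mathrm{NP}$. By Theorem 3, this cannot be avoided for 2VPI matrices and randomized algorithms. For general lower-level matrices, two questions remain open. The first is whether a weaker hypothesis suffices. The second is whether polynomially many arithmetic operations are enough when the size of the numbers is unrestricted.
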